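# Paths and Forests on Spanning Trees: Efficient Approximation Schemes for Few Commodities

Claude

*Autonomous unpublished manuscript*

## Abstract

Several classical network design models overlay $K$ origin-destination paths on a network that must span all nodes of an undirected graph. We ask whether this spanning requirement can make the overlay easier to optimize, and show that it can. For the connected uncapacitated network design problem with commodity-dependent proportional costs, we find a design within a factor $1+\varepsilon$ of optimal in time $2^{(K/\varepsilon)^{O(1)}}$ times a fixed polynomial in the input size. The same holds for the hierarchical, two-level and forest-on-tree problems with proportional costs, with $K$ replaced by the number of primary nodes. The graph and the cost ratios are arbitrary. For unrelated costs, we obtain schemes whose parameters also include the largest ratio of overlay to base cost. The main step reduces the problem, with little loss, to a graph of small treewidth. Without the spanning requirement, uncapacitated network design has no scheme with running time $F(K,\varepsilon)\,n^{O(1)}$ for any computable $F$, even with unit fixed costs and a single constant cost ratio, unless FPT = W[1]. With the requirement, even a single path admits no fully polynomial scheme unless P = NP.

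## Introduction

A planner who must give every town a road, and a few pairs of cities a highway, faces two interacting decisions. A highway also serves the towns it passes, so the best highway route need not be a shortest one, and the best road network need not be a minimum spanning tree. Balakrishnan, Magnanti, and Mirchandani [1994a] called such models *overlay optimization problems*. They analyzed a composite heuristic that makes one decision first and adapts the other to it. For proportional costs its guarantee is $4/3$ with one highway, and grows as $\sqrt K$ with $K$ highways.

Their multicommodity model has a *connected* version, in which the design must span every node, and an *unrestricted* version, in which it need not. The two versions receive similar guarantees, and the spanning constraint enters the analysis as one more cost to pay. This paper asks whether that constraint is instead an algorithmic advantage.

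It is, for the following reason. Every connected design costs at least as much as a minimum spanning tree. If a ball contains much tree length relative to its radius, then routing a few commodities through its center is comparatively cheap, so the overlay can treat the ball as one point. Everywhere else, the tree length in a ball grows only linearly with the radius. This growth condition turns out to be strong enough for dynamic programming.

## 1. Problem definition and overview

Let $G=(N,E)$ be a connected undirected graph with $n$ nodes and **base costs** $a_e\ge0$. Commodity $k=1,\dots,K$ has origin $O(k)$ and destination $D(k)$. We are given a list of **facility types**. Type $f$ can carry the commodities in a set $C_f$, and costs $c^f_e$ to install on edge $e$. The **base type** carries no commodity and costs $a_e$. A **design** is a set of facilities $(e,f)$, possibly several on one edge. The **spanning overlay problem** is:

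**Problem [SO]**

$$Z^*=\min\ \sum_{(e,f)\text{ installed}} c^f_e \tag{1.1}$$

subject to

$$\text{the edges with a facility connect all of } N, \tag{1.2}$$

$$\text{for each } k, \text{ the facilities that can carry } k \text{ connect } O(k) \text{ to } D(k). \tag{1.3}$$

We assume feasibility and use two cost parameters. The **cost spread** $R\ge 1$ satisfies

$$a_e\le c^f_e\le R\,a_e\qquad\text{for all } e \text{ and } f. \tag{1.4}$$

Two non-base types belong to the same **cost class** if their cost vectors are scalar multiples of each other. We write $q$ for the number of classes.

Problem [SO] contains the following models from Balakrishnan et al. [1994a].

- The **forest-on-tree problem** has disjoint groups of primary nodes, $p$ nodes in all. Each group must be connected by primary facilities, which cost $c_e\ge a_e$. We use one non-base type, and commodities joining one node of each group to the others, so $q=1$ and $K<p$. A single group gives the **two-level network design (TLND) problem**. A single group of two nodes gives the **hierarchical network design (HND) problem** of Current, ReVelle, and Cohon [1986]. Costs are **proportional** if $c=ra$ for a constant $r$.

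- The **connected uncapacitated network design (UND) problem** charges a fixed cost $a_e$ for each installed edge, and a routing cost $b^k_e\ge0$ if commodity $k$ uses it. We use one type for each set $C$ of commodities, with cost $a_e+\sum_{k\in C}b^k_e$. Merging the types on an edge never increases cost, so the two formulations are equivalent. Costs are **commodity-dependent proportional** if $b^k=(r_k-1)a$, and then $q=1$. The **unrestricted UND problem** omits (1.2).

Section 2 develops an approximation scheme for [SO]. Section 3 applies it to these models, and removes the dependence on $R$ when costs are proportional. Table 1 summarizes the results. Section 3 also shows that the scheme cannot be made fully polynomial and cannot be extended to the unrestricted model, under standard complexity assumptions.

**Table 1.** The third column gives the guarantees of Balakrishnan et al. [1994a] when their subproblems are solved exactly. Each running time is multiplied by a fixed polynomial in the input size.

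| Model | Costs | Composite heuristic | Time for ratio $1+\varepsilon$ |
|---|---|---|---|
| HND | proportional | $4/3$ | $2^{(1/\varepsilon)^{O(1)}}$ |
| TLND, forest-on-tree | proportional | $4/3$ | $2^{(p/\varepsilon)^{O(1)}}$ |
| Connected UND | commodity-dependent proportional | order $\sqrt K$ | $2^{(K/\varepsilon)^{O(1)}}$ |
| HND, TLND, forest-on-tree | unrelated, spread $R$ | $2$ | $2^{(pR/\varepsilon)^{O(1)}}$ |
| Connected UND | unrelated, spread $R$ | $K+1$ | $2^{(2^KR/\varepsilon)^{O(1)}}$ |

We close this section with related work. The $4/3$ bound for HND is due to Balakrishnan et al. [1994b], and we know of no published improvement. Later work has concentrated on unboundedly many terminals. Ahmed et al. [2019] extend the composite analysis to several levels. Gholami and Hajiaghayi [2026] give an $O(\log K)$ guarantee for buy-at-bulk design, and Perner [2026] obtains $1.698$ for spanning cost-distance trees with a common source. Parameterized approximation schemes are known for Steiner problems with few Steiner nodes (Dvořák et al. [2021]) and for Steiner forests in graphs of small treewidth (Feldmann and Lampis [2024]). Here we assume nothing about the graph, and all nodes must be connected.

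Our proof adapts several known ideas. The sequence of spanner, small treewidth and dynamic program follows Klein [2008]. Bartal, Gottlieb, and Krauthgamer [2016] separate dense from sparse balls in metrics that are assumed to be doubling. We instead obtain a packing property in an arbitrary metric, by a Vitali covering argument. Section 2.3 uses the greedy spanner of Althöfer et al. [1993]. Its analysis is a local counterpart of the lightness theorems for doubling metrics of Gottlieb [2015] and Borradaile, Le, and Wulff-Nilsen [2019], and like the latter it charges edges to a decreasing potential. Section 2.4 is a weighted relative of the theorem of Campbell et al. [2023] that graphs of linear growth have bounded treewidth. We prove the versions that we need.

## 2. Performance Analysis of the Spanning Overlay Problem

### 2.1 Preliminaries and solution procedure

By (1.4), every facility on an edge with $a_e=0$ is free. We contract these edges and discard commodities whose ends coincide. Let $d$ and $d_f$ be the shortest path metrics for the costs $a$ and $c^f$. Then distinct nodes have positive distance, and

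$$d\le d_f\le R\,d. \tag{2.1}$$

We allow a facility of type $f$ between any two nodes $u,v$, at cost $d_f(u,v)$. Replacing such a facility by a shortest path recovers a design in $G$ of no greater cost, so $Z^*$ is unchanged.

Let $T$ be a minimum spanning tree for $d$, and let $M$ be its length. Then $M\le Z^*$. Moreover, by Kruskal's algorithm, any set of edges has a cheapest completion to a connected spanning graph that uses only edges of $T$.

Fix $0<\varepsilon\le1$, and put

$$\kappa=16KR/\varepsilon,\qquad \delta=\varepsilon/14.$$

We write $B(x,\rho)=\{v\in N:d(x,v)\le\rho\}$. An edge **touches** a set if at least one of its ends is in the set, and **leaves** it if exactly one is.

The procedure has three steps:

1. Select a set of *hubs*, to which the overlay can be confined.
2. Add *links* between hubs to $T$, nearly preserving the distances between hubs.
3. Solve the problem exactly on the resulting graph, augmented by one edge for each origin and destination.

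### 2.2 Confining the overlay to hubs

#### 2.2.1 Selecting the hubs

We measure the tree length near a node by

$$m(x,\rho)=\sum_{e\in T\text{ touching }B(x,\rho)}\min\{d(e),\rho\},$$

and define the **dense radius** of $x$ as

$$h(x)=\max\{\rho\ge0:\ m(x,\rho)\ge\kappa\rho\}.$$

The maximum exists because $m(x,\cdot)$ is nondecreasing and at most $M$. It is computable in polynomial time because $m(x,\cdot)$ is piecewise linear with $O(n)$ pieces. By definition,

$$m(x,\rho)<\kappa\rho\qquad\text{whenever }\rho>h(x). \tag{2.2}$$

Scan the nodes in nonincreasing order of $h$. If some hub $z$ already selected satisfies $d(x,z)\le2h(z)$, set $\pi(x)=z$. Otherwise make $x$ a **hub** and set $\pi(x)=x$. Let $\Gamma$ be the set of hubs, and call $\pi^{-1}(z)$ the **cell** of $z$. For every node $x$ and all distinct hubs $z,z'$,

$$d(x,\pi(x))\le2h(\pi(x)),\qquad d(z,z')>2\max\{h(z),h(z')\}. \tag{2.3}$$

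The balls $B(z,h(z))$ for $z\in\Gamma$ are therefore disjoint, and each tree edge touches at most two of them. Hence

$$\sum_{z\in\Gamma}h(z)\le\frac1\kappa\sum_{z\in\Gamma}m(z,h(z))\le\frac{2M}{\kappa}. \tag{2.4}$$

#### 2.2.2 A packing bound

Let $x$ be a hub and let $0<s\le\rho$. Suppose that $A\subseteq\Gamma\cap B(x,\rho)$ has pairwise distances at least $s$. We claim that

$$|A|\le12\kappa\rho/s. \tag{2.5}$$

We may assume $|A|\ge2$. Then $A$ contains a hub other than $x$, so $\rho>h(x)$ by (2.3). The balls $B(y,s/3)$ for $y\in A$ are disjoint and lie in $B(x,2\rho)$.

Follow $T$ from $y$ toward another member of $A$ until it first leaves $B(y,s/3)$. The edges traversed touch this ball and have total length more than $s/3$. Thus $m(y,s/3)\ge s/3$. Each edge touches at most two of the balls, so (2.2) gives

$$|A|\,s/3\le2m(x,2\rho)<4\kappa\rho,$$

which proves (2.5).

#### 2.2.3 Rerouting an optimal design

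Take an optimal design. For each commodity $k$, choose a simple $O(k)$-to-$D(k)$ path of facilities that can carry $k$.

We mark some facilities on this path. Starting at $O(k)$, move to the last node of the path that lies in the current cell. If this node is $D(k)$, stop. Otherwise mark the next facility, cross it, and repeat in the new cell.

The cells encountered are distinct. Call $O(k)$, $D(k)$ and the ends of the facilities marked for $k$ its **ports**, counted with multiplicity. Each cell contains at most two ports of $k$.

Now modify the design:

- Downgrade every unmarked facility to the base type.
- Replace each marked facility $(uv,f)$ by a type $f$ facility on $\pi(u)\pi(v)$ and base facilities on $u\pi(u)$ and $v\pi(v)$.
- For each $k$, join $O(k)$ to $\pi(O(k))$, and $D(k)$ to $\pi(D(k))$, by facilities that can carry $k$. We call these pairs **access edges**.

We omit any resulting loops. The ends of every old facility remain connected, so (1.2) holds. Commodity $k$ can travel through the hubs of its successive cells, so (1.3) holds.

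Downgrading does not increase cost. By (2.1) and (2.3), a port in the cell of $z$ adds at most $(R+1)\cdot2h(z)\le4Rh(z)$. By (2.4), the total increase is at most

$$2K\cdot4R\cdot\frac{2M}{\kappa}=\varepsilon M\le\varepsilon Z^*.$$

We have proved:

**Theorem 1:**

Problem [SO] has a design of cost at most $(1+\varepsilon)Z^*$ in which every non-base facility joins two hubs or lies on an access edge.

### 2.3 Linking the hubs

Fix a cost class and let $d'=d_f$ for one type $f$ in it. In this section we construct links for that class, and show that their total length in a ball is at most proportional to its radius.

#### 2.3.1 Greedy construction

Order the hubs by farthest-first traversal (Gonzalez [1985]): each hub in turn is one that is farthest, under $d$, from its predecessors. Call this distance its **rank**, and give the first hub infinite rank. Ranks are nonincreasing along the order. So, for every $s>0$:

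- the hubs of rank at least $s$ have pairwise $d$-distances at least $s$; and
- every hub is at $d$-distance less than $s$ from one of them.

A pair of hubs $u,v$ is **eligible** if both have rank at least $\delta\,d'(u,v)/R$. Start with the tree $T$, measure all edges by $d'$, and scan the eligible pairs in nondecreasing order of $d'$. Add $uv$ as a **link** if the current graph has no $u$-$v$ path of length at most $(1+\delta)d'(u,v)$. Let $\operatorname{dist}$ denote distance in the final graph.

We first show that

$$\operatorname{dist}(u,v)\le(1+14\delta)\,d'(u,v)\qquad\text{for all hubs }u,v. \tag{2.6}$$

Use induction on $\ell=d'(u,v)>0$. Choose hubs $\hat u,\hat v$ of rank at least $s=2\delta\ell/R$, at $d$-distance less than $s$ from $u,v$ respectively. Then $d'(u,\hat u)$ and $d'(v,\hat v)$ are less than $2\delta\ell$, and

$$d'(\hat u,\hat v)\le(1+4\delta)\ell\le2\ell.$$

So $\hat u,\hat v$ coincide or form an eligible pair. Since $1+14\delta\le2$, induction gives

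$$\operatorname{dist}(u,v)\le(1+\delta)(1+4\delta)\ell+8\delta\ell\le(1+14\delta)\ell.$$

Next, consider a cycle through a link $e$, and let $e^*$ be the link of this cycle that was added last. Then $d'(e^*)\ge d'(e)$, and the cycle without $e^*$ is longer than $(1+\delta)d'(e^*)$. Consequently,

$$\text{every other path between the ends of a link }e\text{ is longer than }(1+\delta)d'(e). \tag{2.7}$$

#### 2.3.2 An exchange argument

We now bound the total length of a well-separated family of links. Let $H'$ be any graph with positive edge lengths $\ell$, consisting of a spanning tree $T'$ and a set $L'$ of links. Designate one end of each link as its **tail**. Assume:

**(A)** For each link $e$, every path between its ends in $H'-e$ is longer than $(1+\delta)\ell(e)$.

**(B)** There are scales $\rho_1,\rho_2,\dots$ with $\rho_{i+1}\ge240\rho_i/\delta$, and every link has length in some interval $[\rho_i,2\rho_i)$. The tails of distinct links of scale $\rho_i$ are more than $20\rho_i$ apart in $H'$.

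Regard each edge as a line segment, so that subtrees may contain parts of edges. Let $H_i$ consist of $T'$ and the links of scales below $\rho_i$, and let $n_i$ be the number of links of scale $\rho_i$. We construct trees $U_1=T',U_2,\dots$ with two properties:

$$U_i\subseteq H_i,\text{ and every node is within distance }\delta\rho_i/40\text{ of }U_i\text{ in }H_i; \tag{2.8}$$

$$\ell(U_i)-\ell(U_{i+1})\ge\delta\rho_in_i/11. \tag{2.9}$$

Suppose that $U=U_i$ satisfies (2.8), and write $\rho=\rho_i$. For each link $e$ of this scale, let $B_e$ be the closed ball of radius $10\rho$ about its tail in $H'$. These balls are disjoint by (B).

*Step 1: Trimming.* Root $U$ at any point. Let $U^\circ$ consist of the root and all points that have a descendant at distance at least $\rho$ along $U$. This is a subtree, and every point of $U$ is within $\rho$ of it along $U$. Let $\Delta=\ell(U)-\ell(U^\circ)$ be the length trimmed.

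Below each non-root leaf of $U^\circ$ lies a trimmed path of length $\rho$, and these paths are disjoint. Hence $U^\circ$ has at most $\Delta/\rho$ branch points, that is, points of degree at least three.

Call a link $e$ of scale $\rho$ **paid** if $B_e$ contains a branch point of $U^\circ$, or contains trimmed length at least $\delta\rho/10$. The number of paid links is at most

$$\frac{\Delta}{\rho}+\frac{10\Delta}{\delta\rho}\le\frac{11\Delta}{\delta\rho}. \tag{2.10}$$

*Step 2: Exchanging.* Let $e=uv$ be unpaid. From $u$, walk at most $\delta\rho/40$ in $H_i$ to reach $U$, and then climb toward the root until reaching a point $u^\circ\in U^\circ$. The climb is shorter than $\delta\rho/10$, since otherwise its initial part would make $e$ paid. So $H_i$ contains a $u$-$u^\circ$ path of length at most $\delta\rho/8$. Define $v^\circ$ in the same way.

Starting from $U^\circ$, process the unpaid links one at a time. Processing $e$ will change the tree only inside $B_e$. So, when we reach $e$, the current tree agrees with $U^\circ$ around $B_e$ and does not use $e$.

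By (A), the path from $u^\circ$ to $v^\circ$ in the current tree is longer than

$$(1+\delta)\ell(e)-\delta\rho/4.$$

Let $Q$ be its initial segment of exactly this length. Since $\ell(Q)\le4\rho$, the segment lies in $B_e$ and contains no branch point. Deleting its interior therefore leaves two trees, one containing $u^\circ$ and the other containing $v^\circ$.

The walk from $u^\circ$ to $u$, across $e$, and on to $v^\circ$ lies in $B_e\cap H_{i+1}$. It has length at most $\ell(e)+\delta\rho/4$. It contains a path that joins the two trees and is otherwise disjoint from them. Add this path. The result is again a tree, and its length has fallen by at least

$$\delta\ell(e)-\delta\rho/2\ge\delta\rho/2.$$

Let $U_{i+1}$ be the tree after all exchanges. It is shorter than $U$ by at least $\Delta$, plus $\delta\rho/2$ for each unpaid link. Together with (2.10), this proves (2.9).

Each deleted segment $Q$ is within $4\rho$ of its point $u^\circ$, which remains in the tree. So every node is within

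$$\delta\rho/40+\rho+4\rho\le6\rho\le\delta\rho_{i+1}/40$$

of $U_{i+1}$ in $H_{i+1}$. This proves (2.8) for $i+1$.

Summing (2.9) over $i$, and using $\ell(L')\le\sum_i2\rho_in_i$, gives the following bound.

**Theorem 2:**

Under assumptions (A) and (B), $\ell(L')\le22\,\ell(T')/\delta$.

#### 2.3.3 Total length of the links in a ball

Let $x$ be a hub and let $\rho>h(x)$. We apply Theorem 2 to the greedy links with both ends in $B(x,\rho)$.

*The local tree.* Choose $s$ uniformly in $[\rho,2\rho)$. An edge $e$ leaves $B(x,s)$ with probability at most $\min\{d(e),\rho\}/\rho$, and only if it touches $B(x,2\rho)$. By (2.2),

$$\mathbb E\big[\text{number of edges of }T\text{ leaving }B(x,s)\big]<2\kappa. \tag{2.11}$$

Fix an $s$ for which fewer than $2\kappa$ tree edges leave. The forest that $T$ induces on $B(x,s)$ then has at most $2\kappa$ components. Its edges have $d$-length at most $4\rho$ each, so their total $d$-length is at most $2m(x,2\rho)<4\kappa\rho$.

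Measure these edges by $d'$, and join the components into a tree $T'$ by artificial edges of length $5R\rho$. Then

$$\ell(T')\le14\kappa R\rho.$$

An artificial edge is longer than the $d'$-distance between any two nodes of $B(x,s)$. It is also longer than $1+\delta$ times any link under consideration. Thus, when we add any subset of these links to $T'$, assumption (A) follows from (2.7), and distances in the resulting graph are at least those of $d$.

*Separating the links.* Say that two links with $d'$-lengths in the same interval $[2^i,2^{i+1})$ *conflict* if their tails are within $d$-distance $20\cdot2^i$.

If a link conflicts with $e$, then both of its ends are hubs of rank at least $\delta2^i/R$ within $d$-distance $22\cdot2^i$ of the tail of $e$. By (2.5), there are at most $264\kappa R/\delta$ such hubs. So we can color the links with $O(\kappa^2R^2/\delta^2)$ colors so that conflicting links receive different colors.

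Split each color further according to $i$ modulo $\lceil\log_2(240/\delta)\rceil$. Each resulting family satisfies (B). Applying Theorem 2 to each family yields

$$\sum_{\text{links with both ends in }B(x,\rho)}d'(e)\le\Lambda\rho,\qquad\text{where }\Lambda=O(\kappa^3R^3\delta^{-4}). \tag{2.12}$$

### 2.4 Bounding the treewidth

Let $H$ consist of $T$ and the links of all $q$ cost classes.

#### 2.4.1 Small separators around hubs

Let $x$ be a hub and let $\rho>h(x)$. Call a link *long* if its length, in the metric $d'$ of its own class, exceeds $\rho$. Otherwise call it *short*.

The ends of long links have rank at least $\delta\rho/R$. By (2.5), at most $24\kappa R/\delta$ of these ends lie in $B(x,2\rho)$.

Choose $s$ uniformly in $[\rho,2\rho)$. A short link leaving $B(x,s)$ has both ends in $B(x,3\rho)$. By (2.11) and (2.12), the expected number of tree edges and short links leaving $B(x,s)$ is at most $2\kappa+3q\Lambda$.

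Fix an $s$ that attains this bound, and put $W(x,\rho)=B(x,s)$. Let $X(x,\rho)$ consist of the inner ends of all edges of $H$ that leave $W(x,\rho)$. Then

$$B(x,\rho)\subseteq W(x,\rho)\subseteq B(x,2\rho),\qquad |X(x,\rho)|\le\sigma:=24\kappa R/\delta+2\kappa+3q\Lambda. \tag{2.13}$$

Every component of $H-X(x,\rho)$ either lies in $W(x,\rho)$ or is disjoint from it.

#### 2.4.2 From separators to treewidth

We use the following theorem of Seymour and Thomas [1993]. If a graph $H$ has treewidth at least $t$, then it has a *haven*. This is a function $\beta$ that assigns a component $\beta(X)$ of $H-X$ to every set $X$ of at most $t$ nodes, so that $X\subseteq Y$ implies $\beta(Y)\subseteq\beta(X)$.

Let $t=\lceil(48\kappa+1)\sigma\rceil+2$, and suppose that $H$ has such a haven.

First observe that, if $|Y|\le t-2$, then $\beta(Y)$ contains a link. Otherwise it is a subtree of $T$. Let each of its nodes $v$ point to its neighbor in $\beta(Y+v)$. A tree has fewer edges than nodes, so two adjacent nodes $u,v$ point to each other. Then $\beta(Y+u)$ and $\beta(Y+v)$ are disjoint, although both contain $\beta(Y+u+v)$. This is a contradiction.

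For a hub $x$ and $\rho>h(x)$, say that $(x,\rho)$ **captures** the haven if $\beta(X(x,\rho))\subseteq W(x,\rho)$. This holds for all sufficiently large $\rho$, since then $W(x,\rho)=N$. We show that if $(x,\rho)$ captures the haven, then so does $(y,\rho/2)$ for some hub $y$.

Let $A$ be a maximal subset of $\Gamma\cap B(x,2\rho)$ with pairwise distances at least $\rho/2$. By (2.5), $|A|\le48\kappa$. Define

$$Y=X(x,\rho)\ \cup\ \{y\in A:h(y)\ge\rho/2\}\ \cup\bigcup_{y\in A:\ h(y)<\rho/2}X(y,\rho/2).$$

Then $|Y|\le t-2$, and $\beta(Y)\subseteq\beta(X(x,\rho))\subseteq B(x,2\rho)$. Since $\beta(Y)$ contains a link, it contains a hub $z$. By maximality of $A$, some $y\in A$ satisfies $d(y,z)<\rho/2$.

If $h(y)\ge\rho/2$, then (2.3) forces $z=y\in Y$, which is impossible. So $h(y)<\rho/2$. The component $\beta(X(y,\rho/2))$ contains $\beta(Y)$, and hence contains $z\in W(y,\rho/2)$. It therefore lies in $W(y,\rho/2)$, and $(y,\rho/2)$ captures the haven.

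Repeating this step gives capturing pairs with arbitrarily small $\rho$. But for every capturing pair, $B(x,2\rho)$ contains both ends of a link. This is impossible for small $\rho$, since distances are positive.

So $H$ has treewidth less than $t=O(q\kappa^4R^3\delta^{-4})$. Substituting for $\kappa$ and $\delta$ gives:

**Theorem 3:**

The graph $H$ can be constructed in polynomial time and has treewidth $O(qK^4R^7\varepsilon^{-8})$.

The graph $H$ depends on the number of commodities, but not on their origins and destinations.

### 2.5 Solving the reduced problem

Let $\hat H$ be $H$ together with the access edges. Adding all origins and destinations to every bag of a tree decomposition shows that its treewidth $\tau$ exceeds that of $H$ by at most $2K$.

Take the design of Theorem 1. Replace each non-base facility between two hubs by facilities of the same type along the path given by (2.6) for its class. The metrics within a class are proportional, so this multiplies the cost by at most $1+14\delta=1+\varepsilon$. Then replace the base facilities by a cheapest completion, which uses only edges of $T$. We obtain a design on $\hat H$ of cost at most $(1+\varepsilon)^2Z^*$.

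It remains to optimize exactly on $\hat H$. For an edge $e$ and a set $C$ of commodities, let $\gamma_e(C)$ be the least cost of a nonempty set of facilities on $e$ that together can carry $C$. A dynamic program over subsets computes these values in $2^{O(K)}$ times polynomial time.

An edge set whose odd-degree nodes are exactly $O(k)$ and $D(k)$ contains a path between them, and every such path is a set of this kind. We therefore seek a connected spanning subgraph of $\hat H$, and such a set $J_k$ inside it for each $k$, minimizing the sum of $\gamma_e(\{k:e\in J_k\})$ over the edges of the subgraph.

The algorithm of Korhonen [2021] finds a tree decomposition of width at most $2\tau+1$ in time $2^{O(\tau)}n$. We run the usual connectivity dynamic program on it (see Cygan et al. [2015], Chapter 7). A state records:

- the partition of the bag into components of the partial subgraph; and
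- for each bag node and each $k$, the parity of its degree in the partial set $J_k$.

Introducing an edge or joining two subproblems merges partitions and adds parities. A node may be forgotten only if its parities are correct and, unless it is the last node, its component contains another bag node. There are $2^{O(\tau(K+\log\tau))}$ states per bag, and the work per bag is polynomial in this number.

Since $(1+\varepsilon)^2\le1+3\varepsilon$, running the procedure with $\varepsilon/3$ establishes the main theorem.

**Theorem 4:**

For Problem [SO] with $K$ commodities, $q$ cost classes and cost spread $R$, and for $0<\varepsilon\le1$, a design of cost at most $(1+\varepsilon)Z^*$ can be found deterministically in time $2^{(qKR/\varepsilon)^{O(1)}}$ times a fixed polynomial in the input size.

## 3. The Two-level and Uncapacitated Network Design Problems

### 3.1 Forest-on-tree problems with proportional costs

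Let $c=ra$. We distinguish two cases.

*Case 1: $r\le1+1/\varepsilon$.* Theorem 4 applies with $q=1$, $K<p$ and $R=r$.

*Case 2: $r>1+1/\varepsilon$.* Compute a minimum Steiner forest for the primary groups under the costs $a$, and let $S$ be its length. This takes $2^{O(p)}$ times polynomial time: find a minimum Steiner tree for every union of groups (Dreyfus and Wagner [1971]), and then choose the best partition of the groups by dynamic programming.

Install primary facilities on this forest and complete it with edges of $T$. The cost is at most $rS+M$. The linking relaxation of Balakrishnan et al. [1994a] gives $Z^*\ge(r-1)S+M$. So the ratio is at most $r/(r-1)<1+\varepsilon$.

**Theorem 5:**

For the forest-on-tree and TLND problems with proportional costs and $p$ primary nodes, a $(1+\varepsilon)$-approximate design can be found in time $2^{(p/\varepsilon)^{O(1)}}$ times a fixed polynomial, for every cost ratio $r$. For the HND problem with proportional costs, the first factor is $2^{(1/\varepsilon)^{O(1)}}$.

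### 3.2 Connected UND problems with commodity-dependent proportional costs

Call commodity $k$ *heavy* if $r_k-1>1/\varepsilon$, and write $d_k=d(O(k),D(k))$. Let $Z'$ be the optimal value after the heavy commodities are removed. Deleting their flows from an optimal design shows that

$$Z^*\ge Z'+\sum_{k\text{ heavy}}(r_k-1)d_k.$$

The remaining instance has $q=1$, $R\le1+K/\varepsilon$, and at most $2^K$ facility types. Solve it by Theorem 4, or by a minimum spanning tree if no commodity remains. Then add a shortest path for each heavy commodity, at a cost of at most

$$r_kd_k\le(1+\varepsilon)(r_k-1)d_k.$$

The total is at most $(1+\varepsilon)Z^*$.

**Theorem 6:**

For the connected $K$-commodity UND problem with commodity-dependent proportional costs, a $(1+\varepsilon)$-approximate design can be found in time $2^{(K/\varepsilon)^{O(1)}}$ times a fixed polynomial, for all cost ratios $r_1,\dots,r_K$.

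In particular, for some constant $c>0$, the scheme runs in polynomial time whenever $K/\varepsilon\le(\log n)^c$.

### 3.3 Problems with unrelated costs

Theorem 4 does not require proportionality. The forest-on-tree problem always has $q=1$, and the connected UND problem has $q<2^K$. Substituting these values gives the last two rows of Table 1. In both cases the cost spread $R$ remains a parameter.

### 3.4 Worst-case examples

#### 3.4.1 The HND problem has no fully polynomial scheme

The HND problem is known to be NP-hard (see Balakrishnan et al. [1994a]). To exclude a fully polynomial scheme we need hardness with small numbers, so we give a short reduction.

An instance of Exact Cover by 3-Sets has $3t$ elements and a list of triples, and asks for $t$ disjoint triples. This problem is NP-complete (Garey and Johnson [1979]). We may assume that every element occurs in some triple.

Create nodes $j_0,\dots,j_t$, of which $j_0$ and $j_t$ are primary. For each $i=1,\dots,t$ and each triple, join $j_{i-1}$ to $j_i$ by a path of four edges, each with base cost 2. Label its three inner nodes with the elements of the triple. For each element, create a center, and join it to every node with that label by a separate path of $8t$ edges of base cost 1. Let $r=2$.

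The shortest $j_0$-$j_t$ paths have length $8t$ and choose one triple at each stage. The unit edges form a forest, so the minimum spanning trees are exactly the spanning trees that contain all of them.

Every design costs at least $M+8t$. Equality is attainable exactly when some shortest path lies in a minimum spanning tree. This happens exactly when the path forms no cycle with the unit edges, that is, when it repeats no label. So $Z^*=M+8t$ if and only if an exact cover exists. All design costs are integers, and $M$ is polynomially bounded. Hence:

**Theorem 7:**

Unless P = NP, the HND problem with proportional costs and $r=2$ has no approximation scheme whose running time is polynomial in both the input size and $1/\varepsilon$.

#### 3.4.2 The spanning constraint cannot be dropped

We use a vertex-selection reduction of the kind applied to other Steiner network problems by Guo, Niedermeier, and Suchý [2011] and by Babay, Dinitz, and Zhang [2018].

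In Multicolored Clique, the nodes of a graph are partitioned into independent sets $V_1,\dots,V_t$, and we seek a clique on $t$ nodes. This problem is W[1]-hard with parameter $t$ (see Cygan et al. [2015]).

For each $i$, add a node $s_i$, joined by a *spoke* to every node of $V_i$. Create a commodity for each pair $s_i,s_j$, so $K=\binom t2$. Give every edge fixed cost 1 and routing cost 2 for each commodity, so all $r_k=3$. If this instance is infeasible, there is no clique.

Every route has at least three edges. A three-edge route for $s_i,s_j$ consists of two spokes and an edge between $V_i$ and $V_j$. Suppose that $z$ commodities use longer routes. The design then contains at least $t$ spokes and at least $K-z$ other edges, so it costs at least

$$t+(K-z)+2(3K+z)=t+7K+z.$$

A cost of $t+7K$ requires $z=0$ and exactly one spoke at each $s_i$. The other ends of these spokes then form a clique. Conversely, a clique gives a design of this cost. Since costs are integers, a $(1+\varepsilon)$-approximation with $\varepsilon=1/(t+7K+1)$ decides whether a clique exists.

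**Theorem 8:**

Unless FPT = W[1], the unrestricted UND problem has no $(1+\varepsilon)$-approximation algorithm with running time $F(K,\varepsilon)\,n^{O(1)}$ for any computable $F$. This holds even with unit fixed costs and the uniform cost ratio $r=3$.

The same instances show that, under this assumption, Theorem 4 cannot be freed of $R$ for general facility types. Keep unit base costs, and let the type carrying a nonempty set $C$ cost $2n(1+2|C|)$ per edge, so that $q=1$. The optimal value of [SO] is at most $2n(t+7K)+n$ if a clique exists, and at least $2n(t+7K+1)$ otherwise. The ratio between these values depends only on $t$.

## 4. Concluding Remarks

The connected and unrestricted UND problems look alike to the composite heuristic, but Theorems 6 and 8 separate them. With proportional costs, the connected problem has an approximation scheme whose polynomial does not depend on $K$ or $\varepsilon$, and the unrestricted problem has none unless FPT = W[1]. The spanning constraint is used through the inequality $M\le Z^*$, which pays for collapsing the dense parts of the graph. What remains relevant to the overlay is captured by a graph of small treewidth, whatever the original graph looks like.

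Several questions remain. First, our exponents are large, and the scheme is not practical as it stands. For fixed $\varepsilon$ and proportional costs, can the dependence on the number of commodities be reduced to $2^{O(K)}$?

Second, for connected UND problems with unrelated costs we build one set of links for each subset of commodities, which makes the running time doubly exponential in $K$. Can these sets be shared?

Third, suppose that only some nodes need base service, so that the base problem is a Steiner tree problem. For two-level designs with proportional costs and few primary nodes, can an $\alpha$-approximation for Steiner trees be converted into an $(\alpha+\varepsilon)$-approximation with a running time like that of Theorem 5?
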